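# A Square Law for Learning Percolation Data with Hidden Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the percolation model of neural scaling, data split into clusters with separate target functions, and scaling laws are derived as though the learner knew each input's cluster. We bound what can be learned without that knowledge. Our setting is independent percolation on any finite graph, with uniform test inputs and i.i.d., bounded, mean-zero cluster functions. Suppose a nonadaptively chosen training set meets the test input's cluster with probability $\mu$. A learner that knows the clusters can reduce the squared loss by as much as $\mu$. We prove that a learner that sees only labeled examples reduces it by $O(\mu^2\log(e/\mu))$, with a constant depending only on the site occupation probability. An analogous bound without the logarithm holds for models described by $N$ bits. When cluster sizes have tail $s^{-1/\delta}$ with $\delta\ge2$, hiding the clusters therefore squares the attainable loss reduction or worse, up to constant and logarithmic factors. For every such $\delta$, we give graphs on which the resulting model and data exponents are attained.

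## 1. Introduction

The test loss of a neural network often follows a power law in model size and dataset size (Kaplan et al., 2020). One family of explanations divides the learning task into many subtasks of unequal frequency. Performance then depends on how many subtasks the training set covers, or how many the model can store (Hutter, 2021; Michaud et al., 2023).

Brill (2024) proposed a geometric source for these subtasks. Neighboring inputs are linked at random, and each percolation cluster carries its own target function. Scaling laws are obtained by adding up the losses of the clusters. Later work developed the model into an account of learned features and a source of synthetic datasets (Brill, 2025; Brill & Carlson, 2026).

Treating clusters separately requires sending each input to the right one. Brill (2024, Appendix D) assumes that this step has negligible cost, and the experiments there give the learner the cluster identities. Yet percolation clusters interpenetrate, and a general-purpose learner must infer their shapes from data. Counting covered clusters bounds the loss reduction by a connection probability. Information-percolation bounds for related inference problems have the same first-power form (Abbe & Boix, 2018; Polyanskiy & Wu, 2018).

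In this work, we replace the first power by the second, up to a logarithm for data scaling. The bounds hold on every finite graph and at every bond probability. They need no mean-field approximation, planarity, or critical exponents, and they apply to every architecture and training algorithm.

The closest earlier result is the three-point inequality of Gladkov (2024). In our language, it treats bond percolation with two training examples that share a cluster. A version for sets of vertices appears in de Azevedo & Hennebelle (2026). We adapt Gladkov's exploration argument to arbitrary, possibly nonmonotone, functions of the way a whole training set splits into clusters, and to site percolation. The model-size bound uses a separate exponential moment inequality.

Sec. 2 defines the learning problem, and Sec. 3 bounds how well a cluster can be identified. Sec. 4 states the scaling laws, Sec. 5 gives matching examples, and Sec. 6 discusses scope. Proofs are in the appendices.

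## 2. Definitions and Assumptions

### 2.1 Data Space

The data space is a finite graph $\mathcal X$ with $V$ sites, such as a hypercubic lattice with $V=L^d$. Each site is occupied with probability $q>0$ and each bond $e$ is open with probability $p_e$, all independently. Bond percolation is the case $q=1$, and site percolation is the case $p_e\equiv1$. We set

$$\kappa=\max(2,1/q).$$

A path is *open* if its sites are occupied and its bonds are open. We write $x\leftrightarrow S$ if an open path joins $x$ to the set $S$. The cluster of $x$ is $C_x$, which is empty if $x$ is vacant. The occupied sites are the in-distribution inputs.

### 2.2 Target Function

Let $f:\mathcal X\to[-1,1]$ be any random function with $\mathbb Ef(x)=0$ for all $x$. Given the clusters, each cluster $C$ receives an independent copy $f_C$ of $f$. An occupied site has label $y(x)=f_{C_x}(x)$, and we put $y(x)=0$ at vacant sites.

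The law of $f$ may be supported on functions of any smoothness. Constant functions give the divide-and-color model of Häggström (2001). The learner may know the graph, the percolation parameters, and the law of $f$.

### 2.3 Loss and Resources

The loss of a predictor $\hat y$ and its *gain* over the zero predictor are

$$\mathcal L(\hat y)=\frac1{qV}\,\mathbb E\sum_{x\text{ occupied}}\big(y(x)-\hat y(x)\big)^2,\qquad \Delta=\mathcal L(0)-\mathcal L(\hat y).$$

For model scaling, an *$N$-bit model* is a class of at most $2^N$ functions on $\mathcal X$, fixed in advance. Training may select any member, with full knowledge of the clusters and labels. A network with $P$ parameters of $b$ bits each has $N=bP$.

For data scaling, a set $T$ of sites is drawn independently of the clusters and labels. The learner sees $T$, the set $S\subseteq T$ of its occupied sites, and the labels on $S$. *Sampling at rate $h$* means that each site enters $T$ independently with probability $1-e^{-h}$. For small $h$, the expected dataset size is about $hqV$.

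## 3. Percolation Model

### 3.1 Scaling with Known Clusters

Define the *coverage*

$$M(h)=\max_x\ \mathbb E\big[1-e^{-h|C_x|}\ \big|\ x\text{ occupied}\big].$$

The expectation is the probability that a sample of rate $h$ meets $C_x$. In percolation theory it is called the magnetization (Aizenman & Barsky, 1987). The function $M$ is increasing, and

$$M(th)\le tM(h)\ \text{ for }t\ge1,\qquad M(h)\ge h/2\ \text{ for }h\le1.\tag{1}$$

As a baseline, let each $f_C$ be a constant random sign, and suppose that $\mathbb P(|C_x|\ge s)\asymp s^{-1/\delta}$ over the relevant sizes. The usual cluster-number exponent is $\tau=2+1/\delta$, so the mean-field value $\tau=5/2$ means $\delta=2$.

A learner that knows the clusters gains $\Delta\asymp h^{1/\delta}$ from a sample of rate $h$. Likewise, on average $O(Vs^{-1-1/\delta})$ clusters have at least $s$ sites, and they cover a fraction of order $s^{-1/\delta}$ of the inputs. Storing one bit for each gives a gain of order $(N/V)^{1/(1+\delta)}$.

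These power laws describe the gain, whereas those of Brill (2024) describe the remaining loss. The rank–size law $s\propto k^{-2}$ used there arises when clusters are drawn with probability proportional to size, as in that paper's simulations. Ranking all clusters of one lattice gives $s\propto k^{-2/3}$ instead. We study the uniformly sampled lattice defined in Secs. 2–3 of that paper.

### 3.2 Identifying a Cluster

Fix a training set $S$ and a test site $o$, and condition on all of these sites being occupied. Let $\Pi$ be the partition of $S$ according to cluster. Given $\Pi$, the training labels are independent of the percolation configuration. Thus $\Pi$ contains everything the labels can reveal about the clusters.

**Theorem 1.** *Let $A=\{o\leftrightarrow S\}$ and $\mu=\mathbb P(A)$. For every function $\rho$ from partitions of $S$ to $[0,1]$,*

$$\big(\mathbb E[\rho(\Pi)\mathbf 1_A]\big)^2\le\kappa\,\mu^2\,\mathbb E[\rho(\Pi)].\tag{2}$$

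The proof is in Appendix B. When $q=1$, $|S|=2$, and $\rho$ indicates that the two sites are connected, Eq. 2 is Eq. 14 of Gladkov (2024).

To interpret the theorem, consider any classifier that uses the training data to decide whether $o$ lies in a cluster that has been seen. Let $\rho(\Pi)$ be the conditional probability that it answers yes. Then Eq. 2 says

$$\text{precision}\times\text{recall}\le\kappa\mu.$$

Always answering yes scores $\mu$. For bond percolation, no classifier scores more than twice that, on any graph.

For $q\le1/2$, the constant $\kappa$ is optimal. Take site percolation on a star whose three leaves are $o$ and two training sites, and let $\rho$ indicate that the training sites are connected. Both sides of Eq. 2 equal $q^2$.

## 4. Neural Scaling Laws

### 4.1 Model Scaling

**Theorem 2.** *For every $N$-bit model and every $h\in(0,1]$,*

$$\Delta\le\frac{72}{q^2}\,M(h)\left(M(h)+\frac{N}{Vh}\right).\tag{3}$$

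*In particular, $N\le VhM(h)$ implies $\Delta\le144\,M(h)^2/q^2$.*

The proof is in Appendix C. A budget of order $VhM(h)$ bits suffices, on average, to store a sign for every cluster with at least $1/h$ sites. Intuitively, it does not suffice to say where those clusters are. The model must spread each prediction over a region that mostly belongs to other clusters, and shrink the prediction accordingly.

### 4.2 Data Scaling

**Theorem 3.** *(a) Condition on $T$, on $S$, and on the test site $o$ being occupied. Let $\mu$ be the conditional probability that $o\leftrightarrow S$. Every learner satisfies*

$$\mathbb E\big[y(o)^2-(y(o)-\hat y(o))^2\big]\le\frac\kappa2\,\mu^2\log\frac e{\mu^2}.\tag{4}$$

*(b) Under sampling at rate $h$, every learner satisfies*

$$\Delta\le\frac\kappa2\,Z\log\frac eZ,\qquad Z=\min\Big\{1,\ \frac3q\sum_{j\ge1}2^{-j}M(2^jh)^2\Big\}.\tag{5}$$

The proof is in Appendix D. With constant random signs and known clusters, the optimal left side of Eq. 4 would be exactly $\mu$. Part (a) holds for every $T$, so it also covers nonuniform sampling designs fixed before the data are seen.

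### 4.3 Scaling Regimes

**Corollary 4.** *Suppose that $\delta\ge2$ and*

$$\mathbb P(|C_x|\ge s\mid x\text{ occupied})\le Ks^{-1/\delta}\quad\text{for all }x\text{ and all }s>0.\tag{6}$$

*There is a constant $C=C(K,\delta,q)$ such that, for $1\le N\le V$ and $0<h\le1/2$,*

$$\Delta_{\rm model}\le C\Big(\frac NV\Big)^{2/(1+\delta)},\qquad
\Delta_{\rm data}\le\begin{cases}C\,h^{2/\delta}\log(1/h),&\delta>2,\\ C\,h\log^2(1/h),&\delta=2.\end{cases}$$

*Proof.* Integrating Eq. 6 against $he^{-hs}\,ds$ gives $M(h)\le K\,\Gamma(1-1/\delta)\,h^{1/\delta}$. In Eq. 3, take $h=(N/V)^{\delta/(1+\delta)}$. In Eq. 5, the sum is $O(h^{2/\delta})$ if $\delta>2$. If $\delta=2$, it is $O(h\log(1/h))$, using $M\le1$ for the terms with $2^jh>1$. ∎

Both powers are the squares of those in Sec. 3.1.

For example, Eq. 6 holds with $\delta=2$ for bond percolation on any box in $\mathbb Z^d$ with $d\ge11$ and $p\le p_c$ (Hara & Slade, 1990; Barsky & Aizenman, 1991; Fitzner & van der Hofstad, 2017). Memorizing the training set already gains $(1-e^{-h})\mathcal L(0)$. On any graph with a mean-field tail, therefore, no learner beats memorization by more than a factor $O(\log^2(1/h))$ when $\mathcal L(0)$ is of order one.

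## 5. Examples

The bounds are attained when large clusters are about as concentrated as their frequency allows.

**Proposition 5.** *Let each $f_C$ be a constant drawn uniformly from $[-1,1]$. Let $h\le1/2$ and $B\ge1$. Suppose that $\mathcal X$ is partitioned into blocks $\Lambda$ of $\ell$ sites, each satisfying*

$$\ell hM(h)\le B,\qquad \mathbb E\,\#\{x\in\Lambda:|C_x\cap\Lambda|\ge1/h\}\ge\frac1{Bh}.\tag{7}$$

*Then some model with $N=V/\ell\le2BVhM(h)$ bits, and some learner sampling at rate $h$, each achieve*

$$\Delta\ge\frac{c}{(\ell h)^2}\ge\frac{c}{B^2}M(h)^2,$$

*where $c>0$ depends only on $B$.*

The model stores the sign of each block's mean label. The learner adds up the label values that occur at least twice among a block's training examples. Appendix E proves the proposition and verifies Eq. 7, for large blocks, in three families.

- **Mean-field blocks.** Disjoint critical Erdős–Rényi graphs satisfy Eq. 6 with $\delta=2$ and attain both exponents of Corollary 4.
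- **Hierarchical lattices.** For every $\delta>2$, a critical hierarchical model studied by Hutchcroft (2022) satisfies Eq. 6 and attains both exponents.
- **The cubic lattice.** For critical bond percolation on $\mathbb Z^3$, let $\theta(n)$ be the probability that the origin is connected to distance $n$. Take a box tiled by cubes of side $4n+1$. Given the scaling relations of Guo et al. (2027), the optimal gain with one bit per cube is of order $\theta(n)^2$. At a sampling rate of order $1/(n^3\theta(n))$, the optimal gain lies between $c\,\theta(n)^2$ and $C\,\theta(n)^2\log n$.

The first two families show that neither exponent in Corollary 4 can be improved for any $\delta\ge2$.

## 6. Discussion

### 6.1 The Cost of Context

In the theory of Brill (2024), a more powerful function approximator improves scaling until the cluster size distribution becomes the bottleneck. On a uniformly sampled graph with small coverage, a stronger limit applies. Our bounds hold even for constant cluster functions, which one example determines exactly. The gap between the known-cluster gain and its square is then due entirely to identifying the cluster.

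### 6.2 Limitations and Future Directions

We do not know whether the logarithm in Eq. 4 is necessary. The exponents in Corollary 4 are optimal over graphs, but a particular graph may allow less. In particular, we do not claim that the model exponent $2/3$ is attained on high-dimensional hypercubic lattices.

The bounds are informative only when coverage is small. They do not address datasets assembled from separately generated, size-biased clusters. Theorem 3 also excludes adaptive queries and functions whose law depends on cluster shape, such as the standardized random walks in Brill's experiments. Some restriction of the latter kind is needed, since a single real label could otherwise encode its whole cluster. Extending the square law to active learning and to random-walk labels would be a natural next step.

## Appendix A. A Weighted Disjoint-Occurrence Inequality

We need a variant of the inequality of van den Berg & Kesten (1985), in the decision-tree form of Gladkov (2024, Theorem 4.3), whose induction we follow. We include a decreasing event, in the spirit of van den Berg & Fiebig (1987), and we let witnesses overlap at a price. For a related inequality with fixed shared sites, see Tran & Nguyen (2026).

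Let $\omega$ be a random subset of a finite set of coordinates, containing each $i$ independently with probability $r_i$. Write $r(H)=\prod_{i\in H}r_i$. For a nonnegative set function $a$, write $a^*(\omega)=\max_{F\subseteq\omega}a(F)$.

A decision tree queries distinct coordinates one at a time, using earlier answers to choose the next query or to stop. Let $U$ be the set it queries. Let $\omega'$ agree with $\omega$ on $U$ and be independently resampled elsewhere.

**Lemma 6.** *For every decreasing event $D$ and all nonnegative set functions $a,b$,*

$$\mathbb E\Big[\mathbf 1_D(\omega)\max_{F\subseteq\omega,\ F'\subseteq\omega'}a(F)\,b(F')\,r(F\cap F'\cap U)\Big]\le\mathbb E[\mathbf 1_Da^*]\ \mathbb E[b^*].$$

*Proof.* If the tree makes no queries, then $\omega$ and $\omega'$ are independent and equality holds. Otherwise, choose a node after which the tree stops for either answer. It suffices to show that deleting this query cannot decrease the left side.

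Say the node queries $i$, and let $U_0$ be the set of earlier queries. Condition on reaching the node and on all coordinates of $\omega,\omega'$ other than $i$. These have the same law before and after the deletion.

Let $z_{st}$ be the maximum of $a(F)b(F')r(F\cap F'\cap U_0)$ when $i$ has state $s\in\{0,1\}$ in $\omega$ and state $t\in\{0,1\}$ in $\omega'$. Let $D_s$ be the corresponding value of $\mathbf 1_D(\omega)$. Then $z_{st}$ increases in both indices, and $D_0\ge D_1$. Put $z=\max(z_{10},z_{01},r_iz_{11})$.

Before the deletion, the conditional expectation is at most

$$(1-r_i)D_0z_{00}+r_iD_1z.$$

After the deletion, it equals

$$(1-r_i)D_0\big[(1-r_i)z_{00}+r_iz_{01}\big]+r_iD_1\big[(1-r_i)z_{10}+r_iz_{11}\big].$$

The increase is at least

$$r_iD_1\big[(1-r_i)(z_{10}+z_{01}-z_{00})+r_iz_{11}-z\big].$$

This is nonnegative, because $z_{10}+z_{01}-z_{00}$ and $z_{11}$ are both at least $\max(z_{10},z_{01})\ge0$. ∎

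## Appendix B. Identifying a Cluster

We prove Theorem 1. The depth-first search, the resampling, and the final Cauchy–Schwarz step follow Gladkov (2024, Sec. 6.2). The additional point is that the entire partition $\Pi$ survives the removal of an initial segment of the search path.

If $o\in S$, then $\mu=1$ and the claim is immediate, so assume $o\notin S$. The coordinates are the sites and bonds, and $\omega$ consists of those that are occupied or open. Every site $v$ has $r_v\ge q$, with $r_v=1$ on $S\cup\{o\}$. For a set $F$ of coordinates, let $\Pi(F)$ be the partition of $S$ induced by paths contained in $F$.

**The search.** Query $o$ and put it on a stack. Then repeat the following step, making choices in a fixed order.

- If the top site has an unqueried bond to an unqueried site, query that bond. If it is open, query its other endpoint, and push that endpoint if it is occupied.
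- If the top site has no such bond, pop it.

Stop when a site of $S$ is pushed or the stack is empty. The first outcome occurs exactly on $A$. In that case the stack is an open path $\gamma=(v_0,\dots,v_k)$ from $v_0=o$ to $v_k\in S$, and three facts hold.

1. The only queried site of $S$ is $v_k$.
2. Every queried open bond has two queried endpoints.
3. A queried occupied site outside $\gamma$ has been popped, so its bonds to unqueried sites have all been queried and found closed.

An *exit* from $v_j$ is an open path from $v_j$ to $S$ whose other sites are all unqueried. By fact 2, its bonds are also unqueried. The trivial path is an exit from $v_k$. Let $J$ be the smallest $j$ such that $v_j$ has an exit.

**Preserving the partition.** Write $\gamma[i,j]$ for the sites and bonds of $\gamma$ from $v_i$ to $v_j$. On $A$, set

$$F=(\omega\setminus U)\cup\gamma[J,k].$$

We claim that $\Pi(F)=\Pi(\omega)$. Since $F\subseteq\omega$, it suffices to consider an open path between two sites of $S$ and connect its endpoints within $F$.

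If the path has no queried site, it lies in $F$ by fact 2. Otherwise, let $v$ be its first queried site. If $v$ is the starting point, then $v=v_k$ by fact 1. If not, $v$ has an open bond to an unqueried site, so $v$ lies on $\gamma$ by fact 3. In both cases, the initial part of the path, reversed, is an exit from $v$. Hence $v\in\gamma[J,k]$.

The same holds for the last queried site. Replacing the part between these two sites by a segment of $\gamma[J,k]$ gives a connection within $F$, proving the claim.

**Resampling.** Let $\omega'$ be as in Appendix A, and let $J'$ be the value of $J$ in $\omega'$. Suppose that $A$ holds and $J'\le J$. Let $F'$ consist of $\gamma[0,J']$ and an exit from $v_{J'}$ in $\omega'$. Then $F'\subseteq\omega'$ joins $o$ to $S$. The set $F\cap F'\cap U$ is empty if $J'<J$, and is $\{v_J\}$ if $J'=J$. Its weight $r(F\cap F'\cap U)$ is therefore at least

$$W=\mathbf 1\{J'<J\}+q\,\mathbf 1\{J'=J\}.$$

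Fix a partition $\pi$ and apply Lemma 6 with

$$D=\{\Pi(\omega)\text{ refines }\pi\},\quad a(F)=\mathbf 1\{\pi\text{ refines }\Pi(F)\},\quad b(F')=\mathbf 1\{F'\text{ joins }o\text{ to }S\}.$$

Here $\mathbf 1_Da^*=\mathbf 1\{\Pi=\pi\}$ and $\mathbb Eb^*=\mu$. We obtain

$$\mathbb E\big[\mathbf 1_A\mathbf 1\{\Pi=\pi\}W\big]\le\mu\,\mathbb P(\Pi=\pi).$$

Write $\rho=\rho(\Pi(\omega))$ and $\rho'=\rho(\Pi(\omega'))$. Multiplying by $\rho(\pi)$ and summing over $\pi$ gives $\mathbb E[\mathbf 1_A\rho W]\le\mu\,\mathbb E\rho$.

Given the search transcript, $\omega$ and $\omega'$ are i.i.d. The sum of $W$ and its image under exchanging them is at least $\min(1,2q)=2/\kappa$. Since $\rho'\le1$,

$$\mathbb E[\mathbf 1_A\rho\rho']\le\kappa\,\mathbb E[\mathbf 1_A\rho\rho'W]\le\kappa\mu\,\mathbb E\rho.$$

Finally, let $\bar\rho$ be the conditional mean of $\rho$ given the transcript, which determines $A$. By Cauchy–Schwarz,

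$$\big(\mathbb E[\mathbf 1_A\rho]\big)^2=\big(\mathbb E[\mathbf 1_A\bar\rho]\big)^2\le\mu\,\mathbb E[\mathbf 1_A\bar\rho^{\,2}]=\mu\,\mathbb E[\mathbf 1_A\rho\rho']\le\kappa\mu^2\,\mathbb E\rho.\qquad∎$$

## Appendix C. Model Scaling

We first show that a fixed function is very unlikely to correlate with the labels. The proof combines the random marks, or ghost field, of Aizenman & Barsky (1987) with a division of clusters into bond-disjoint pieces. Such divisions also underlie the tail bounds of Hutchcroft (2021).

**Lemma 7.** *For every $w:\mathcal X\to\mathbb R$,*

$$\log\mathbb E\exp\Big(\sum_xw_xy(x)\Big)\le6\sum_x|w_x|\,M(|w_x|).$$

*Proof.* Put $u_x=|w_x|$ and $u_C=\sum_{x\in C}u_x$. Given the clusters, the sums $\sum_{x\in C}w_xy(x)$ are independent, centered, and bounded in absolute value by $u_C$. By convexity,

$$\mathbb E\exp\Big(\sum_xw_xy(x)\Big)\le\mathbb E\prod_C\cosh u_C.\tag{8}$$

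**Marks.** For large $n$, give each site $x$ a set of $n$ slots, each marked independently with probability $u_x/n$. Treat the slots as additional coordinates. For a slot $i$, let $A_i$ be the event that $i$ is marked and an open path, possibly a single site, joins its site to that of another marked slot. A *witness* for $A_i$ consists of such a path and the two slots.

For a set $I$ of slots, let $Q_I$ be the maximum of $\prod_cr_c^{\,(m_c-1)_+}$ over all choices of witnesses $F_i\subseteq\omega$, $i\in I$. Here $m_c$ counts the witnesses containing coordinate $c$, and $Q_I=0$ if no choice exists. We claim that

$$\mathbb EQ_I\le\prod_{i\in I}\mathbb P(A_i).\tag{9}$$

Indeed, define $(a\circ b)(H)=\max_{F\cup F'=H}a(F)b(F')r(F\cap F')$. Lemma 6, with every coordinate queried and $D$ the sure event, gives $\mathbb E(a\circ b)^*\le\mathbb Ea^*\,\mathbb Eb^*$. Iterating this with the indicator functions of witnesses proves Eq. 9.

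**Pairing.** Suppose cluster $C$ has $k_C$ marks. Fix a spanning tree of $C$, and choose $\lfloor k_C/2\rfloor$ disjoint pairs of marks with minimum total tree distance. Their connecting paths share no bond, since two pairs sharing a bond could be re-paired to shorten the total. Let $R=\sum_C\lfloor k_C/2\rfloor$ be the total number of pairs.

Consider any $j$ of these paths, with $b$ bonds in total. They contain $b+j$ sites counted with multiplicity. Their union is a forest, so it has at least $b$ distinct sites. Thus $\sum_c(m_c-1)_+\le j$, and only sites are shared. If $I$ consists of the first slot of each of the $j$ pairs, in a fixed order of slots, then $Q_I\ge q^j$.

Summing $3^j$ over all subfamilies of pairs gives $4^R\le\sum_I(3/q)^{|I|}Q_I$. By Eq. 9,

$$\mathbb E\,4^R\le\prod_i\Big(1+\frac3q\mathbb P(A_i)\Big)\le\exp\Big(\frac3q\sum_i\mathbb P(A_i)\Big).\tag{10}$$

**The Poisson limit.** As $n\to\infty$, we have $\sum_i\mathbb P(A_i)\to\mathbb E\sum_Cu_C(1-e^{-u_C})$. Given the clusters, the $k_C$ converge to independent Poisson variables with means $u_C$. A Poisson variable $k$ with mean $u$ satisfies

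$$\mathbb E\,4^{\lfloor k/2\rfloor}=\frac{3e^u+e^{-3u}}4=\cosh u+\frac{e^u(1-e^{-2u})^2}4\ge\cosh u.$$

Fatou's lemma and Eq. 10 now give

$$\log\mathbb E\prod_C\cosh u_C\le\frac3q\,\mathbb E\sum_Cu_C(1-e^{-u_C}).\tag{11}$$

For $z\ge0$, we have $z/(1+z)\le1-e^{-z}\le2z/(1+z)$, and $\psi(z)=z^2/(1+z)$ is convex. Since $u_C$ is the average of $|C|u_x$ over $x\in C$,

$$u_C(1-e^{-u_C})\le2\psi(u_C)\le\frac2{|C|}\sum_{x\in C}\psi(|C|u_x)\le2\sum_{x\in C}u_x\big(1-e^{-u_x|C|}\big).$$

Each site is occupied with probability $q$, so the right side of Eq. 11 is at most $6\sum_xu_xM(u_x)$. Eq. 8 completes the proof. ∎

*Proof of Theorem 2.* Clipping predictions to $[-1,1]$ cannot increase the loss, so assume that every function $g$ in the class has $|g|\le1$. Put

$$X_g=\sum_{x\text{ occupied}}\big(2g(x)y(x)-g(x)^2\big),\qquad t_0=\frac{24M(h)}q,\qquad\lambda=\frac h{4t_0}.$$

Eq. 1 gives $\lambda\le1/2$, and therefore

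$$\mathbb E\exp\big(-2\lambda g(x)^2\mathbf 1\{x\text{ occupied}\}\big)=1-q\big(1-e^{-2\lambda g(x)^2}\big)\le e^{-q\lambda g(x)^2}.$$

Separate the two terms of $X_g$ by Cauchy–Schwarz, and apply Lemma 7 with $w=4\lambda g$. This yields

$$\log\mathbb Ee^{\lambda X_g}\le\lambda\sum_x\Big[12|g(x)|\,M\big(h|g(x)|/t_0\big)-\frac q2g(x)^2\Big].$$

If $|g(x)|\ge t_0$, Eq. 1 shows that the bracket is at most zero. Otherwise, it is at most $\max_t\,(12tM(h)-qt^2/2)=72M(h)^2/q$. By Jensen's inequality,

$$qV\Delta\le\mathbb E\max_gX_g\le\frac1\lambda\log\sum_g\mathbb Ee^{\lambda X_g}\le\frac{96(\log2)NM(h)}{qh}+\frac{72VM(h)^2}q.$$

Since $96\log2<72$, Eq. 3 follows. ∎

## Appendix D. Data Scaling

*Proof of Theorem 3(a).* Delete the vacant sites of $T$ from the graph. The conditional law is then that of Sec. 3.2. Give the learner $\Pi$ as well as the labels, and put $\nu=\mathbb P(A\mid\Pi)$.

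Outside $A$, the label $y(o)$ has mean zero given the configuration and the training labels. On $A$, it has absolute value at most one. Given $\Pi$, the training labels are independent of the configuration. Hence

$$\big|\mathbb E[y(o)\mid\Pi,\text{ labels}]\big|\le\nu.$$

The conditional mean minimizes squared loss, so the left side of Eq. 4 is at most $\mathbb E\nu^2$.

Let $e_t=\mathbb E[\nu\mathbf 1\{\nu>t\}]$, so that $e_t\le\mu$. Theorem 1 with $\rho=\mathbf 1\{\nu>t\}$ gives

$$e_t^2\le\kappa\mu^2\,\mathbb P(\nu>t)\le\kappa\mu^2e_t/t.$$

Thus $e_t\le\kappa\mu^2/t$. Splitting the following integral at $t=\mu$,

$$\mathbb E\nu^2=\int_0^1e_t\,dt\le\mu^2+\kappa\mu^2\log\frac1\mu\le\frac\kappa2\mu^2\log\frac e{\mu^2}.\qquad∎$$

*Proof of Theorem 3(b).* Fix $o$ and condition on its being occupied. Now $\mu$ is a random variable depending on $T$ and $S$. The function $z\log(e/z)$ is concave and increasing on $[0,1]$, so it suffices to prove $\mathbb E\mu^2\le Z$ and average over $o$.

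Put $\phi(T)=\mathbb P(C_o\cap T\ne\emptyset\mid T)=\mathbb E[\mu\mid T]$. We first show that $\mu\le\phi(T)/q$. This is clear if $o\in T$. Otherwise, let $H$ be the event that the cluster of $o$ in $\mathcal X\setminus T$ has an open bond to $T$. This event contains $A$ and does not depend on which sites of $T$ are occupied. Hence $\mu\le\mathbb P(H\mid T)$, while $\phi(T)\ge q\,\mathbb P(H\mid T)$. It follows that

$$\mathbb E\mu^2\le\mathbb E\phi(T)^2/q.$$

The function $\phi$ is increasing, and a union of $k$ independent samples $T_1,\dots,T_k$ of rate $h$ is a sample of rate $kh$. Therefore

$$\mathbb E\max_{i\le k}\phi(T_i)\le M(kh).$$

Let $\phi^\downarrow$ be the decreasing rearrangement of $\phi(T)$ on $(0,1)$. For $k\ge2$, the maximum above is at least $\phi^\downarrow(1/k)$ with probability at least $1-(1-1/k)^k\ge1-1/e$. So $\phi^\downarrow(1/k)^2\le3M(kh)^2$, and

$$\mathbb E\phi(T)^2=\int_0^1\phi^\downarrow(s)^2\,ds\le\sum_{j\ge1}2^{-j}\phi^\downarrow(2^{-j})^2\le3\sum_{j\ge1}2^{-j}M(2^jh)^2.$$

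Together with $\mu\le1$, this gives $\mathbb E\mu^2\le Z$. ∎

## Appendix E. Matching Constructions

*Proof of Proposition 5.* The second condition in Eq. 7 gives $\ell M(h)\ge(1-1/e)/(Bh)$, and so $V/\ell\le2BVhM(h)$. It remains to reduce the expected total squared error on each block by $c/(\ell h^2)$.

For the model, let $Y=h\sum_{x\in\Lambda}y(x)$. By Eq. 7,

$$\mathbb EY^2=\frac{h^2}3\,\mathbb E\sum_C|C\cap\Lambda|^2\ge\frac1{3B}.$$

Lemma 7 gives $\mathbb EY^4\le24\,\mathbb E\cosh Y\le24e^{6B}$. Hölder's inequality then gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c_1(B)>0.$$

Store the sign of $Y$, and predict $a\operatorname{sign}(Y)$ on $\Lambda$, with $a=c_1/(\ell h)$. The expected error falls by at least $2ac_1/h-\ell a^2=c_1^2/(\ell h^2)$.

For the learner, call a cluster *repeated* if it has at least two training sites in $\Lambda$. Distinct clusters almost surely have distinct labels, so the learner can list the labels of the repeated clusters. On $\Lambda$, it predicts $a$ times their sum.

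Suppose there are $n_\Lambda$ repeated clusters, covering $s_\Lambda$ sites of $\Lambda$. Given the clusters and the sample, the cluster labels are independent with mean zero and variance $1/3$. The expected error therefore falls by at least

$$\tfrac13\big(2a\,\mathbb Es_\Lambda-\ell a^2\,\mathbb En_\Lambda\big).$$

Counting training sites in $\Lambda$ that share a cluster with another training site gives $\mathbb En_\Lambda\le\ell hM(h)\le B$.

If $|C\cap\Lambda|\ge1/h\ge2$, split $C\cap\Lambda$ into two parts with at least $1/(3h)$ sites each. Both parts are sampled with probability at least $(1-e^{-1/3})^2>1/16$. Thus $\mathbb Es_\Lambda\ge1/(16Bh)$. Taking $a=1/(16B^2\ell h)$ gives a reduction of at least $1/(768B^3\ell h^2)$. ∎

In the examples below, $q=1$, $\varepsilon$ is a small fixed constant, and the blocks are large. Restricting an infinite graph to a finite union of blocks can only decrease $M$.

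**Mean-field blocks.** Take disjoint complete graphs on $\ell$ sites with $p_e=1/\ell$. Domination by a critical binomial branching process gives Eq. 6 with $\delta=2$, uniformly in $\ell$. Each block contains a cluster with at least $\varepsilon\ell^{2/3}$ sites with probability bounded below (Aldous, 1997). Thus Eq. 7 holds with $h=1/(\varepsilon\ell^{2/3})$. Both gains are at least of order $\ell^{-2/3}=(N/V)^{2/3}\asymp h$.

**Hierarchical lattices.** Fix $\delta>2$. We use Theorem 1.2 of Hutchcroft (2022) with that paper's parameters $d=1$, $L=2$, and $\alpha=(\delta-1)/(\delta+1)$. The lattice is tiled by blocks of $\ell=2^n$ sites for every $n$. Put $k=\ell^{\delta/(1+\delta)}$.

The theorem states that $\mathbb P(|C_x|\ge s)\asymp s^{-1/\delta}$ at criticality. It also gives, for each $x\in\Lambda$, a subcluster of $C_x\cap\Lambda$ whose size $X$ satisfies $\mathbb EX^j\asymp k^{j+1}/\ell$ for each fixed integer $j\ge1$. From

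$$\mathbb EX^2\le\varepsilon k\,\mathbb EX+\big(\mathbb EX^4\cdot\mathbb P(X\ge\varepsilon k)\big)^{1/2},$$

we obtain $\mathbb P(X\ge\varepsilon k)\ge ck/\ell$. With $h=1/(\varepsilon k)$, we also have $\ell hM(h)=O(\ell k^{-1-1/\delta})=O(1)$. So Eq. 7 holds, and both gains are at least of order $(k/\ell)^2=(N/V)^{2/(1+\delta)}\asymp h^{2/\delta}$.

**The cubic lattice.** Let $M_\infty$ be the coverage on $\mathbb Z^3$, and put $h_n=1/(\varepsilon n^3\theta(n))$. Theorems 1.1 and 1.2 of Guo et al. (2027) give the three estimates below. Their preprint relies on an estimate from a companion paper, and only this example depends on it.

1. For some $0<a<1$, we have $\theta(n)/\theta(m)\ge c(m/n)^a$ whenever $1\le m\le n$.
2. $M_\infty(h_n)\asymp\theta(n)$.
3. Given that the origin is connected to distance $n$, it is connected within $[-n,n]^3$ to at least $1/h_n$ sites with probability at least $1/2$.

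Take $h=h_n$ and cubes of side $4n+1$. Estimate 2 gives the first condition in Eq. 7. Estimate 3, applied to the central $(2n+1)^3$ sites, gives the second. Proposition 5 yields gains of order at least $\theta(n)^2$, and Theorem 2 gives the matching model bound.

For data scaling, estimate 1 shows that $h_m/h_n\ge c(n/m)^{3-a}$ for $m\le n$, and that consecutive values of $h_m$ have bounded ratios. Combining estimates 1 and 2 then gives

$$M_\infty(th_n)\le Ct^{a/(3-a)}\theta(n)\qquad(t\ge1).$$

Since $a/(3-a)<1/2$, the sum in Eq. 5 is $O(\theta(n)^2)$. Estimate 1 also gives $\theta(n)\ge c/n$, so Theorem 3 bounds the gain by $C\,\theta(n)^2\log n$.
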